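# Sharp limits on polynomial truncations of deep random networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Feynman rules for a deep random network are derived by expanding its activation function in powers of the neuron field. We determine how well a polynomial can replace the activation at finite width $N$. We consider fully-connected Gaussian networks with a single input and a Lipschitz, non-affine activation, and measure errors in mean square over the ensemble. If one polynomial is used throughout and $N$ is fixed, the first three layers can be reproduced arbitrarily well, but the fourth-layer propagator diverges along *every* sequence of polynomials converging to the activation in Gaussian mean square. For tanh at fixed depth $L\ge4$ and large $N$, the least error over single polynomials of all degrees is $\exp[-(\gamma+o(1))\sqrt{\log N/\log\log N}]$, with $\gamma$ explicit. A fixed polynomial of degree $d\ge2$ whose tree-level propagator approaches a stable fixed point fails at depth $\log N/(d\log d)+O(1)$. Layer-dependent polynomials evade the fourth-layer barrier. However, at fixed width, with nonzero bias and bounded propagator, sufficiently high accuracy then requires a degree doubly exponential in the depth.

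## 1 Introduction

Field theory has become a standard language for wide neural networks. At infinite width a randomly initialized network is a Gaussian process, and corrections in $1/N$ can be organized into Feynman diagrams [3, 4]. Much of this picture is now rigorous. For a fixed activation and depth there are cumulant bounds of every order [6] and Edgeworth-type expansions [7, 8]. Polynomial activations have been studied in their own right [5], since Wick's theorem then reduces every correlator to a finite sum.

Within this programme, Jefferson and Ramakrishnan [1], building on Grosvenor and Jefferson [2], recast a deep network as a lattice gauge theory whose vertices come from the Taylor series of the activation. They keep the whole series formally. They also suggest that truncation may be harmless in practice, since few neurons lie outside the radius of convergence. Taylor polynomials approximate tanh poorly at large argument, so a natural improvement would be to use better polynomials and to define the finite-width theory as their limit.

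Here we determine how far this can be taken. Throughout, the activation is Lipschitz and not affine, there is one input, and the first layer is Gaussian, so that layer $L$ follows $L-1$ nonlinearities. The main tool is an inequality that is independent of the degree (Theorem 1). If one polynomial $p$ is used in every layer, and the propagator is bounded in layer $2$ and in some layer $L\ge4$, then

$$|p(z)|\le C\sqrt N\,\exp\big(C|z|^{2/(L-1)}\big)\qquad\text{for all }z\in\mathbb C .$$

At fixed width this excludes approximation in the fourth layer, and a construction shows that three layers can be reached (Theorem 2). At large width it gives the optimal error, which for tanh decays more slowly than any power of $1/N$ (Theorem 5). We also find the cost of changing the polynomial from layer to layer (Theorem 3), and the depth at which a fixed stable truncation fails (Theorem 4).

The expansions in [5–8] fix the activation before taking $N$ large, so they do not address these questions. The closest non-perturbative results we know show that the tails of the neurons can become heavier with depth [9, 10]. Classically, heavy tails can obstruct polynomial approximation [11, 12]. That does not explain the present obstruction: in a tanh network all neurons are sub-Gaussian, and one polynomial can approximate tanh with respect to all of their laws at once. The difficulty is that the polynomial changes the law of its own input. This is closer in spirit to Pólya's theorem on compositions of entire functions [13]. We borrow three classical tools: Pólya peaks [14], the superoscillating functions of Aharonov, Berry and collaborators [15], and Pisier's inequality [16].

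In sec. 2 we fix the model, and in sec. 3 we prove the main inequality. Secs. 4 and 5 treat fixed and large width, and sec. 6 discusses the scope of the results. Two calculations are deferred to the appendices.

## 2 The lattice theory with polynomial vertices

Let $h_1\sim\mathcal N(0,q\mathbb 1_N)$, where $q>0$ is set by the data, and let

$$h_{\ell+1}=W_{\ell+1}\,\psi(h_\ell)+b_{\ell+1},\qquad W^{ij}_\ell\sim\mathcal N(0,\sigma_w^2/N),\quad b_\ell^i\sim\mathcal N(0,\sigma_b^2).$$

All parameters are independent, $\sigma_w>0$ and $\sigma_b\ge0$. The covariantized network of [1] has $\psi(h)=h+a\phi(h)$, with a factor of the lattice spacing $a$ absorbed into $\sigma_b$. The ordinary multilayer perceptron has $\psi=\phi$. **We assume throughout that $\psi$ is Lipschitz and not affine.**

Given the earlier layers, $h_\ell\sim\mathcal N(0,Q_\ell\mathbb 1_N)$, where

$$Q_1=q,\qquad Q_{\ell+1}=\sigma_b^2+\frac{\sigma_w^2}{N}\sum_{i=1}^N\psi(h_\ell^i)^2 .\tag{2.1}$$

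Up to a shift and rescaling, the Markov chain $Q_\ell$ is the permutation-invariant field $\mathfrak A_\ell$ of [1]. The exact propagator is $X_\ell=\langle(h^i_\ell)^2\rangle=\langle Q_\ell\rangle$.

We write $\|V\|_k=\langle|V|^k\rangle^{1/k}$, and inside such norms $h_\ell$ denotes one neuron. A standard Gaussian is denoted $Z$, and satisfies $\|Z\|_k\le\sqrt k$. For a function $f$, put $|f|_Q=\|f(\sqrt QZ)\|_2$. The tree-level propagator is given by

$$\Delta_1=q,\qquad \Delta_{\ell+1}=F(\Delta_\ell),\qquad F(Q)=\sigma_b^2+\sigma_w^2|\psi|_Q^2 .$$

By Chebyshev's inequality and induction, $Q_\ell\to\Delta_\ell>0$ in probability as $N\to\infty$. We work directly with (2.1), and do not use the formal cactus resummation of [1].

Comparing Gaussian densities gives

$$|f|_Q\le(Q'/Q)^{1/4}\,|f|_{Q'}\qquad(0<Q\le Q').\tag{2.2}$$

For any activation $f$ and $k\ge2$, Minkowski's inequality in (2.1) gives

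$$\|h_{\ell+1}\|_k\le\sqrt k\,\big(\sigma_b+\sigma_w\|f(h_\ell)\|_k\big).\tag{2.3}$$

Now replace $\psi$ by a real polynomial $p$, keeping $h_1$, the weights and the biases. We indicate the activation in square brackets where needed, and define

$$\varepsilon_\ell=\|h_\ell[p]-h_\ell[\psi]\|_2,\qquad \operatorname{err}_L=\max_{\ell\le L}\varepsilon_\ell,\qquad r_\ell^2=\big\langle|p-\psi|^2_{Q_\ell[p]}\big\rangle .$$

Averaging over the last weight matrix gives $\varepsilon_{\ell+1}=\sigma_w\|p(h_\ell[p])-\psi(h_\ell[\psi])\|_2$. Therefore

$$|\varepsilon_{\ell+1}-\sigma_wr_\ell|\le\sigma_w\operatorname{Lip}(\psi)\,\varepsilon_\ell .\tag{2.4}$$

In particular, an accurate network requires an accurate polynomial. Suppose that $Q_\ell[\psi]\in[q_-,q_+]$ with probability at least $3/4$, and let $0<s<q_-$. The conditional triangle inequality gives $\|\sqrt{Q_\ell[p]}-\sqrt{Q_\ell[\psi]}\|_2\le\varepsilon_\ell$. If $\varepsilon_\ell$ is small enough in terms of $s$ and $q_\pm$, then Chebyshev's inequality, (2.2) and (2.4) yield

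$$\mathbb P\big(s\le Q_\ell[p]\le2q_+\big)\ge\tfrac12,\qquad |p-\psi|_s\le Cr_\ell\le C'\operatorname{err}_{\ell+1}.\tag{2.5}$$

The same statements hold if layer $\ell$ uses its own polynomial $p_\ell$. Below, positive constants $c,C$ may depend on $q,\sigma_w,\sigma_b,\psi$ and on quantities declared fixed, but on nothing else.

## 3 Non-perturbative growth of the neuron propagator

A single large neuron makes the variance of the next layer large, and a polynomial then amplifies this at each later layer. To use this for arbitrary polynomials we cannot rely on the degree or the leading coefficient, over which we have no control. We first find substitutes for them.

### 3.1 An effective degree

For $0<\theta<1$, define

$$u(z)=\log^+\frac{\sigma_w^2|p(z)|^2}{N},\qquad U(r)=\max_{|z|=r}u(z),\qquad S(p)=\sup_{r\ge1}\frac{U(r)}{r^\theta}.$$

**Lemma 1.** *Fix $\theta\in(0,1)$ and $s,B>0$. There are constants $\kappa>0$, $R_0\ge e$ and $S_0\ge1/\kappa$ with the following property. If $|p|_s\le B$ and $S=S(p)\ge S_0$, then there is $t\ge1$ such that $m:=\kappa St^\theta$ satisfies $m\le\deg p$ and*

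$$\operatorname{Leb}\Big\{x\in[-Rt,Rt]:\ \frac{\sigma_w^2p(x)^2}{N}\ge R^{8m}\Big\}\ge\kappa\qquad\text{for every }R\ge R_0 .\tag{3.1}$$

*Proof.* The function $u$ is subharmonic, so $U$ is nondecreasing and convex in $\log r$. Off the real axis, $u(w)$ is at most the integral of $u(x)$ against the Poisson kernel $|\operatorname{Im}w|/(\pi|x-w|^2)$. This follows from the corresponding inequality for the log-modulus of each linear factor of $p$.

For $|z|=r$, the sub-mean-value property bounds $u(z)$ by $(\pi r^2)^{-1}\int_{|w|\le2r}u$. The integral of the Poisson kernel over this disc is at most $4r$ for all $x$, and at most $32r^3/x^2$ for $|x|\ge4r$. Hence, for an absolute constant $C_0\ge1$,

$$U(r)\le C_0\int_{\mathbb R}\frac{r\,u(x)}{r^2+x^2}\,dx .\tag{3.2}$$

Take $r=1$ and split the integral at $|x|=y\ge1$. Using $u\le\sigma_w^2p^2$ inside and $u\le S|x|^\theta$ outside, we get

$$U(1)\le C(y)B^2+\frac{2C_0}{1-\theta}\,Sy^{\theta-1}.$$

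Choosing first $y$ and then $S_0$ large gives $U(1)<S$. Since $U(r)=O(\log r)$, the supremum defining $S$ is therefore attained at some $t>1$.

Put $D=St^\theta=U(t)$. As a function of $\log r$, the convex function $U$ is touched from above at $t$ by the smooth function $Sr^\theta$. Its supporting line there thus has slope $\theta D$, and

$$D(1+\theta\log\rho)\le U(\rho t)\le D\max(1,\rho)^\theta\qquad(\rho>0).$$

Letting $\rho\to\infty$ shows that $\theta D\le2\deg p$.

Now set $v(y)=u(ty)/D$ and $\rho=R^{(1-\theta)/2}$. Applying (3.2) at $r=\rho t$ gives

$$1+\theta\log\rho\le C_0\int_{\mathbb R}\frac{\rho\,v(y)}{\rho^2+y^2}\,dy .$$

The region $|y|>R$ contributes at most $2C_0/((1-\theta)\rho)$ to the right-hand side, which is below $1/2$ for $R\ge R_0$. The region where $v<\theta\log\rho/(\pi C_0)$ contributes at most $\theta\log\rho$. Since $v(y)\le\max(1,|y|)^\theta$, the integrand never exceeds $1$. The remaining set therefore has measure at least $1/(2C_0)$.

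On that set, $u(ty)\ge8\kappa D\log R$ with $\kappa=\theta(1-\theta)/(16\pi C_0)$. Since $t\ge1$, this proves (3.1). Finally, $m=\kappa D\le\theta D/2\le\deg p$. ∎

Thus, beyond the scale $t$, the polynomial grows on part of the real line at least like one of degree $m$. Note that $m\ge\kappa S$ and $m\ge t^\theta\ge1$. We enlarge $R_0$ so that $\kappa(2\pi eQ)^{-1/2}\ge1/Q$ whenever $Q\ge R_0^4$.

### 3.2 The cascade

**Lemma 2.** *Let layers $j,\dots,L-1$ use polynomials satisfying the hypotheses of Lemma 1, with parameters $t_\ell,m_\ell$, and put $T_\ell=(R_0t_\ell)^4$. Suppose $Q_j$ lies in a fixed compact subset of $(0,\infty)$ with probability at least $1/2$. Let $R\ge R_0$, and assume*

$$R^{8m_j}\ge T_{j+1}\quad(\text{if }j\le L-2),\qquad R_0^{8m_\ell}\ge T_{\ell+1}\quad(j<\ell\le L-2).\tag{3.3}$$

*Then, with $C$ independent of $N$ and $L$,*

$$\log X_L\ge m_jm_{j+1}\cdots m_{L-1}-CR^2t_j^2 .$$

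*Proof.* By (2.1), $Q_{\ell+1}\ge\sigma_w^2p_\ell(h^1_\ell)^2/N$. Suppose $Q_\ell=Q\ge T_\ell$, and apply (3.1) with $Q^{1/4}$ in place of $R$. The resulting set lies in $[-\sqrt Q,\sqrt Q]$, where the density of $h_\ell^1$ is at least $(2\pi eQ)^{-1/2}$. Hence

$$\mathbb P\big(Q_{\ell+1}\ge Q^{2m_\ell}\,\big|\,Q_\ell=Q\big)\ge1/Q .$$

Let $k_\ell=m_\ell\cdots m_{L-1}$ and $k_L=1$. We claim that $\langle Q_L\,|\,Q_\ell=Q\rangle\ge Q^{k_\ell}$ for $j<\ell<L$ and $Q\ge T_\ell$. For $\ell=L$ this holds for all $Q$, and we proceed downwards. If $\ell\le L-2$, then $Q^{2m_\ell}\ge R_0^{8m_\ell}\ge T_{\ell+1}$, so the induction hypothesis applies on the event above. The conditional expectation is therefore at least $Q^{2k_\ell-1}\ge Q^{k_\ell}$.

At layer $j$, (3.1) shows that $Q_{j+1}\ge R^{8m_j}$ with probability at least $\exp(-CR^2t_j^2)$. On this event the conditional expectation of $Q_L$ is at least $R^{8k_j}\ge e^{k_j}$. ∎

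**Theorem 1.** *Fix $L\ge4$ and $B>0$. Let the same polynomial $p$, with $|p|_q\le B$, be used in every layer. Then for all $N\ge1$ and $z\in\mathbb C$,*

$$\sigma_w^2|p(z)|^2\le N\exp\Big(C\big[\max(1,|z|)^2\,\log(e+X_L[p])\big]^{1/(L-1)}\Big).$$

*The constant $C$ does not depend on $N$ or on the degree.*

*Proof.* Take $\theta=2/(L-1)$, which is less than $1$ because $L\ge4$. We must show that $S^{L-1}\le C\log(e+X_L)$, so we may assume $S$ is large. Then $m\ge\kappa S$ is large and $t\le m^{1/\theta}$, so $R_0^{8m}\ge(R_0t)^4$. Lemma 2 with $j=1$ and $R=R_0$ gives

$$\log X_L\ge m^{L-1}-Ct^2=\big((\kappa S)^{L-1}-C\big)t^2\ge(\kappa S)^{L-1}-C .\qquad∎$$

## 4 Polynomial approximation at fixed width

In this section $N$ is fixed. We will use the following fact twice.

**Lemma 3.** *Fix $\theta\in(0,1)$ and $s>0$. If $|p_n-\psi|_s\to0$, then $S(p_n)\to\infty$.*

*Proof.* Otherwise, by Montel's theorem, a subsequence converges locally uniformly to an entire function $f$ with $|f(z)|\le Ce^{C|z|^\theta}$, and $f=\psi$ on $\mathbb R$. The functions $f(z)/(z\pm i)$ are bounded on $\mathbb R$ and have order less than $1$ in the upper and lower half-plane, respectively. By the Phragmén–Lindelöf principle they are bounded there. Liouville's theorem then makes $f$ affine, a contradiction. ∎

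### 4.1 The barrier at the fourth layer

**Theorem 2.** *Fix $N$, and use the same polynomial in every layer.*

*(a) There are polynomials $p_n$ with $\|h_\ell[p_n]-h_\ell[\psi]\|_k\to0$ for all $\ell\le3$ and all $k<\infty$. In particular, every correlator of the first three layers converges.*

*(b) For any polynomials with $|p_n-\psi|_q\to0$, we have $X_L[p_n]\to\infty$ for each $L\ge4$. In particular, $\inf_p\operatorname{err}_4>0$.*

*Proof.* Part (b) follows from Theorem 1 and Lemma 3, together with $\varepsilon_2=\sigma_w|p-\psi|_q$.

For (a), fix $k\ge4$. For continuous functions, write $f_n\Rightarrow f$ if $f_n\to f$ locally uniformly and $\|f_n(h_\ell[f_n])\|_k$ is bounded for $\ell=1,2$. In that case $h_\ell[f_n]\to h_\ell[f]$ almost surely. For $\ell\le3$ these variables are bounded in $L^k$ by (2.3), so they converge in $L^{k/2}$. By the triangle inequality and a diagonal argument in $k$, it suffices to connect $\psi$ to the polynomials by finitely many such approximations. Put $\omega=1/(e\sqrt{kq})$.

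*Step 1: trigonometric polynomials.* The functions obtained by clipping the values of $\psi$ at $\pm n$ obey a common linear bound, so they tend to $\psi$ in the sense $\Rightarrow$. By periodization and Fejér's theorem, each bounded continuous function is in turn a locally uniform limit of uniformly bounded real trigonometric polynomials.

*Step 2: lowering the frequencies.* Let $f(h)=\sum_j\beta_je^{iA_jh}$ be such a polynomial, with $|A_j|\le A$ for some $A>0$. Using the superoscillating functions of [15], set

$$f_n(h)=\sum_j\beta_j\Big(\cos\frac{\omega h}{n}+i\,\frac{A_j}{\omega}\sin\frac{\omega h}{n}\Big)^n .$$

This is a real trigonometric polynomial with all frequencies in $[-\omega,\omega]$, and $f_n\to f$ locally uniformly. Since $|\cos y+i\lambda\sin y|^2\le1+\lambda^2\sin^2y$,

$$|f_n(h)|^2\le C\min\big(e^{A^2h^2/n},\,e^{Cn}\big).$$

By the first bound, $\|f_n(\sqrt QZ)\|_k\le C$ whenever $Q\le n/(2kA^2)$. For large $n$ this covers $Q_1=q$. For $Q_2$ to exceed this threshold, some neuron must have $(h_1^i)^2\ge cn\log n$, which has probability at most $e^{-c'n\log n}$. By the second bound, this event contributes at most $e^{C'n-c'n\log n}\to0$ to $\langle|f_n(h_2)|^k\rangle$. Thus $f_n\Rightarrow f$.

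*Step 3: Taylor expansion.* Let $f$ now have frequencies in $[-\omega,\omega]$, and let $K$ be the sum of the moduli of its coefficients. Its Taylor polynomial $p_n$ of degree $n-1$ satisfies

$$|p_n(h)|\le K+K(e\omega|h|/n)^n .$$

Since $\|h_1\|_{kn^2}\le n\sqrt{kq}$, our choice of $\omega$ gives $\|p_n(h_1)\|_{kn}\le2K$. Then (2.3) gives $\|h_2\|_{kn}\le C\sqrt n$, and so $\|p_n(h_2)\|_k\le K+K(C/\sqrt n)^n$. Thus $p_n\Rightarrow f$. ∎

### 4.2 Layer-dependent polynomials

The barrier disappears if each link has its own vertices, because an early layer can then be made accurate enough to control the moments that the later layers need. The cost is as follows.

**Theorem 3.** *Fix $N$, and let layer $\ell$ use a polynomial $p_\ell$.*

*(a) For $0<\epsilon<1$ and $L\ge2$, one can achieve $\operatorname{err}_L\le\epsilon$ with all degrees at most $(C^L/\epsilon)^{C2^L}$.*

*(b) Suppose $\sigma_b>0$ and $\sup_\ell X_\ell[\psi]<\infty$. For every $\lambda\in(1,2)$ there is $\epsilon_0>0$ such that, for all $L\ge2$, $\operatorname{err}_L\le\epsilon_0$ implies $\deg p_1\ge\exp(\lambda^L)$.*

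The boundedness condition in (b) holds for $\psi=\tanh$, and for $\psi(h)=h+a\tanh h$ when $\sigma_w<1$.

*Proof of (a).* Let $H\ge2$, and let $g$ be $\psi$ clipped at $\pm H$. Convolve $g$ with the probability density proportional to $(\sin(Hx/4)/x)^4$. The result $\tilde g$ has exponential type at most $H$, with $|\tilde g|\le H$ and $|\tilde g-g|\le C/H$ on $\mathbb R$. Bernstein's inequality gives $|\tilde g^{(d)}|\le H^{d+1}$. Hence the Taylor polynomial $p_\ell$ of $\tilde g$ of degree $d_\ell-1$ satisfies

$$|p_\ell(h)-\tilde g(h)|\le H\,(eH|h|/d_\ell)^{d_\ell}.$$

Put $K=\max(1,\sqrt q,\sigma_b+2\sigma_w)$ and $A=4e^2K^2H^4$. Starting from $k_L=2$, define $d_\ell=\lceil Ak_{\ell+1}\rceil$ and $k_\ell=d_\ell k_{\ell+1}$.

We claim that $\|h_\ell[p]\|_{k_\ell}\le KH\sqrt{k_\ell}$. This is true for $\ell=1$. If it is true at layer $\ell$, then

$$\|(p_\ell-\tilde g)(h_\ell[p])\|_{k_{\ell+1}}\le H\Big(eKH^2\sqrt{k_{\ell+1}/d_\ell}\Big)^{d_\ell}\le H2^{-d_\ell}\le1/H .$$

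So $\|p_\ell(h_\ell[p])\|_{k_{\ell+1}}\le2H$, and (2.3) gives the claim at layer $\ell+1$.

Next, $|g-\psi|\le\psi^2/H$, and $\|\psi(h_\ell[\psi])\|_4\le C^\ell$ by (2.3). Since $g$ is Lipschitz, the triangle inequality gives $\varepsilon_{\ell+1}\le C\varepsilon_\ell+C^\ell/H$. Thus $\operatorname{err}_L\le C^L/H$, and we take $H=C^L/\epsilon$. Finally, $k_\ell\le2Ak_{\ell+1}^2$ implies that every degree is at most $k_1\le(4A)^{2^{L-1}}$. ∎

*Proof of (b).* We have $Q_\ell[\psi]\ge\min(q,\sigma_b^2)$ and bounded means, so (2.5) applies uniformly in $\ell$. For small $\epsilon_0$ we therefore have $|p_\ell-\psi|_s\le C\epsilon_0$ for $\ell<L$, and $X_\ell[p]\le C$ for $\ell\le L$. The hypothesis on $Q_j$ in Lemma 2 also holds.

Choose $\theta<1$ with $2/(2-\theta)\ge\lambda$. By Lemma 3, we can make all $\kappa S(p_\ell)$, and hence all $m_\ell$, exceed any prescribed constant $m_0$ by decreasing $\epsilon_0$.

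We first verify (3.3) with $R=R_0$. Suppose that $R_0^{8m_\ell}<T:=T_{\ell+1}$ for some $\ell\le L-2$. Then $T\ge e^{8m_0}$, $t_\ell^\theta\le m_\ell\le\log T$, and $m_{\ell+1}\ge t_{\ell+1}^\theta\ge cT^{\theta/4}$. Applying Lemma 2 to layers $\ell$ and $\ell+1$, with $R=T^{1/(8m_\ell)}$, gives

$$\log X_{\ell+2}\ge cT^{\theta/4}-CT^{1/(4m_0)}(\log T)^{2/\theta}.$$

For large $m_0$ this contradicts $X_{\ell+2}\le C$.

Lemma 2 now applies from every layer $j<L$. Writing $k_j=m_j\cdots m_{L-1}$, it gives, for large $m_0$,

$$k_j\le Ct_j^2\le C(m_j/m_0)^{2/\theta}\le m_j^{2/\theta}=(k_j/k_{j+1})^{2/\theta}.$$

Thus $\log k_j\ge\lambda\log k_{j+1}$. Since $k_{L-1}\ge m_0$,

$$\log\deg p_1\ge\log m_1\ge\tfrac\theta2\log k_1\ge\tfrac\theta2\,\lambda^{L-2}\log m_0 .$$

This is at least $\lambda^L$ for large $m_0$. ∎

## 5 Polynomial approximation at large width

Increasing the width dilutes the effect of a single neuron. The following recursion, proved in appx. A, quantifies this. In it, $Q_\ell$, $\Delta_\ell$ and $F$ all refer to the polynomial network.

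**Lemma 4.** *Fix $s,B>0$. Let $\deg p\le d$ with $d\ge2$, and let $|p|_s\le B$ and $\Delta_\ell\le B$. Then $|F'(\Delta_\ell)|\le C^d$, and $|p|_Q^2\le C^d(1+Q)^d$ for all $Q\ge0$. Moreover, if $k\ge2$ and $\delta:=\|Q_\ell-\Delta_\ell\|_{dk}\le1$, then*

$$\|Q_{\ell+1}-\Delta_{\ell+1}\|_k\le|F'(\Delta_\ell)|\,\delta+C^d\Big(\delta^2+\sqrt{\frac kN}+\frac{k^d}{N}\Big).\tag{5.1}$$

We apply this with $k_\ell=2d^{L-\ell}$ and $\delta_\ell=\|Q_\ell-\Delta_\ell\|_{k_\ell}$, starting from $\delta_1=0$.

### 5.1 The depth at which a fixed truncation fails

**Theorem 4.** *Fix a polynomial $p$ of degree $d\ge2$, used in every layer, and put $L_*=\log N/(d\log d)$.*

*(a) If $L\ge L_*+C$, then $X_L[p]\ge\exp(d^L)$.*

*(b) Suppose $\Delta_\ell[p]\to\Delta_*$ with $|F'(\Delta_*)|<1$. If $L\le L_*-C$, then $|X_L[p]-\Delta_L[p]|\le CN^{-c}$.*

*Proof.* (a) By equivalence of norms on polynomials of degree at most $d$, we have $\frac12\int_{-1}^1|p(ry)|\,dy\ge cr^d$ for all $r\ge0$. For $k\ge1$, the density of $Z/\sqrt k$ on $[-1,1]$ is at least $e^{-k}/2$. Jensen's inequality therefore gives $\langle p(\sqrt QZ)^{2k}\rangle\ge c^k(kQ)^{dk}$. Keeping one neuron in (2.1), we obtain

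$$\|Q_{\ell+1}\|_k\ge\frac{c\,k^d}{N}\,\|Q_\ell\|_{dk}^d .$$

Iterating this from $X_L=\|Q_L\|_1$ gives

$$\log X_L\ge d^{L-1}\log q+\sum_{j=0}^{L-2}d^j\,(jd\log d-\log N-C).$$

The weights $d^j$ have sum at least $d^{L-2}$, and the weighted mean of $j$ is at least $L-3$. Hence $\log X_L\ge d^{L-2}(Ld\log d-\log N-C')$ whenever the bracket is positive. This proves (a).

(b) Choose $|F'(\Delta_*)|<\rho_0<\rho<1$ with $\rho\ge d^{-1/2}$. Any product of $n$ consecutive factors $|F'(\Delta_\ell)|$ is then at most $C\rho_0^n$. Put $\mu=(d^{dL}/N)^{1/2}$, which by hypothesis is smaller than any prescribed constant. As long as $\delta_\ell\le1$, (5.1) gives

$$\delta_{\ell+1}\le|F'(\Delta_\ell)|\,\delta_\ell+C(\delta_\ell^2+\mu\rho^\ell).$$

Suppose that $\delta_i\le A\mu\rho^i$ for all $i\le\ell$, where $A\ge1$ and $A^2\mu\le1$. Then $\delta_i^2\le\mu\rho^i\le1$, so

$$\delta_{\ell+1}\le C'\mu\sum_{i\le\ell}\rho_0^{\ell-i}\rho^i\le\frac{C'}{\rho-\rho_0}\,\mu\rho^{\ell+1}.$$

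The induction closes with $A=\max(1,C'/(\rho-\rho_0))$. Finally, for small $c>0$,

$$|X_L-\Delta_L|\le\delta_L\le A\mu\rho^L\le A\mu^{2c}d^{-cdL}=AN^{-c}.\qquad∎$$

Under the hypothesis of (b), the propagator passes from its tree-level value to at least $\exp(N^{1/d})$ within a bounded number of layers. For a cubic truncation, the width needed to reach depth $L$ is $27^L$, up to a constant factor.

### 5.2 The best polynomial of any degree

We now let the polynomial depend on $N$, with no restriction on its degree. Let $\mathcal E(N,L)=\inf_p\operatorname{err}_L$, where one polynomial is used in every layer. Let $E(x,s)$ be the distance in $|\cdot|_s$ from $\psi$ to the polynomials of degree at most $x$. Finally, put

$$\bar q=\max_{\ell<L}\Delta_\ell[\psi],\qquad d_*=\frac{\log N}{(L-2)\log\log N}.$$

**Theorem 5.** *Fix $L\ge4$ and $\eta\in(0,\frac12)$. For all sufficiently large $N$,*

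$$c\,E\big((1+\eta)d_*,(1-\eta)\bar q\big)-N^{-\eta/4}\ \le\ \mathcal E(N,L)\ \le\ C\,E\big((1-\eta)d_*,(1+\eta)\bar q\big)+N^{-\eta/4}.$$

*In particular, for $\psi=\tanh$ and for $\psi(h)=h+a\tanh h$ with $a\neq0$,*

$$\boxed{\ \mathcal E(N,L)=\exp\left[-\Big(\frac\pi2+o(1)\Big)\sqrt{\frac{\log N}{\bar q\,(L-2)\log\log N}}\ \right]\ }\tag{5.2}$$

*For ReLU, $\mathcal E(N,L)\asymp(\log\log N/\log N)^{3/4}$.*

*Proof of the upper bound.* Let $s=(1+\eta)\bar q$ and $d=\lfloor(1-\eta)d_*\rfloor$. Let $p$ be the orthogonal projection of $\psi$, in $|\cdot|_s$, onto polynomials of degree at most $d$. Then $|p|_s\le|\psi|_s$ and $|p-\psi|_s=E(d,s)\to0$. By (2.2) and induction, $\Delta_\ell[p]\to\Delta_\ell[\psi]$ for $\ell\le L$.

Now $C^d=N^{o(1)}$, and $k_\ell^d\le2^dd^{(L-2)d}\le N^{1-\eta+o(1)}$ for $\ell\ge2$. Iterating (5.1) gives $\delta_\ell\le N^{-\eta+o(1)}$ for all $\ell\le L$.

To estimate $r_\ell$ for $\ell<L$, consider the event $\Delta_\ell[\psi]/2\le Q_\ell[p]\le s$. On it, $|p-\psi|_{Q_\ell[p]}\le CE(d,s)$ by (2.2). Its complement has probability at most $C\delta_\ell^2$. On the complement we use $|p-\psi|_Q^2\le C^d(1+Q)^d$, whose value at $Q=Q_\ell[p]$ has $L^2$ norm $N^{o(1)}$ because $k_\ell\ge2d$. By Cauchy–Schwarz,

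$$r_\ell^2\le CE(d,s)^2+N^{-\eta+o(1)}.$$

The upper bound now follows from (2.4).

*Proof of the lower bound.* The claimed bound tends to zero, so we may assume that $\operatorname{err}_L$ is below a small constant. Then $|p|_q$ and $X_L[p]$ are bounded independently of $N$, since $X_L[\psi]$ is bounded by (2.3).

Write $p=\sum_j\alpha_jh^j$. Theorem 1 and Cauchy's estimate on the circle $|z|=j^{(L-1)/2}$ give

$$|\alpha_j|\le\sqrt N\,C^j\,j^{-(L-1)j/2}\qquad(j\ge1).$$

Let $s=(1-\eta)\bar q$. Since $|h^j|_s\le(2sj)^{j/2}$, the terms of degree above $(1+\eta)d_*$ have total norm at most

$$\sqrt N\sum_{j>(1+\eta)d_*}\big(Cj^{-(L-2)/2}\big)^j\le N^{-\eta/2+o(1)}.$$

Thus $|p-\psi|_s\ge E((1+\eta)d_*,s)-N^{-\eta/2+o(1)}$.

On the other hand, choose $\ell<L$ with $\Delta_\ell[\psi]=\bar q$. Since $Q_\ell[\psi]\to\bar q$ in probability, (2.5) gives $|p-\psi|_s\le C\operatorname{err}_L$. This proves the lower bound.

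The explicit formulas follow from the estimates for $E$ in appx. B, letting $\eta\to0$ in the case of tanh. ∎

## 6 Discussion

Keeping infinitely many vertices, presented in [1] as a technical improvement, turns out to be necessary at finite width. From the fourth layer on, the translation-invariant theory is not the limit of theories with polynomial activations, however the polynomials are chosen. At large width, degrees much above $d_*$ bring no benefit. For tanh the best error (5.2) exceeds every power of $1/N$, whereas in the first three layers it can be made arbitrarily small.

These results concern ensemble averages, which are the quantities the path integral computes. They are driven by rare networks: at fixed depth and width, locally uniform approximation of $\psi$ always gives almost sure convergence. The theorems also do not forbid expanding in $1/N$ first and removing the truncation coefficient by coefficient. Nor do they forbid tuning a polynomial to match a few chosen correlators without approximating the network itself.

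Several questions remain. We have located the transition in Theorem 4 only to within a bounded number of layers. For layer-dependent polynomials, we have not determined how the necessary degree falls as $N$ grows. Finally, Lemma 2 uses the independence of successive links, so recurrent networks with shared weights, as in [2], would need a different argument.

## A The moment recursion

We prove Lemma 4. The Hermite polynomials satisfy $\mathrm{He}_j(w)=\langle(w+iZ)^j\rangle$, so for $j\ge1$,

$$|\mathrm{He}_j(w)|/\sqrt{j!}\le e^{j/2}\,(1+|w|/\sqrt j)^j .$$

The right-hand side increases with $j$. Expanding $p$ and $p'$ in the orthonormal basis $\mathrm{He}_j(z/\sqrt s)/\sqrt{j!}$, and using $|p'|_s\le\sqrt{d/s}\,|p|_s$, we find for complex $z$

$$|p(z)|\le C^d(1+|z|/\sqrt d)^d,\qquad |p'(z)|\le C^d(1+|z|/\sqrt d)^{d-1}.\tag{A.1}$$

Since $\|Z\|_{2d}\le\sqrt{2d}$, this gives the stated bound on $|p|_Q^2$. It also shows that $F$, a polynomial of degree at most $d$, is bounded by $C^d$ on the complex disc $|Q|\le B+2$. By Cauchy's estimate, its Taylor coefficients at $\Delta_\ell$ have absolute sum at most $C^d$. As $\|(Q_\ell-\Delta_\ell)^j\|_k\le\delta^j$ for $j\le d$,

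$$\|F(Q_\ell)-\Delta_{\ell+1}\|_k\le|F'(\Delta_\ell)|\,\delta+C^d\delta^2 .\tag{A.2}$$

For the fluctuation about $F(Q_\ell)$ we use Pisier's inequality [16], in the manner of [17]. It states that a locally Lipschitz, integrable function $\Phi$ of independent standard Gaussians satisfies, for $k\ge1$,

$$\|\Phi-\langle\Phi\rangle\|_k\le\tfrac\pi2\sqrt k\,\big\||\nabla\Phi|\big\|_k .$$

Given $Q_\ell=Q$, regard $Q_{\ell+1}$ as such a function of $Z_1,\dots,Z_N$. Its mean is $F(Q)$, and (A.1) gives

$$|\nabla\Phi|\le\frac{C^d(1+Q)^d}{N}\Big(\sqrt N+(G/\sqrt d)^{2d-1}\Big),\qquad G=\Big(\sum_i|Z_i|^{4d-2}\Big)^{1/(4d-2)}.$$

The function $G$ is $1$-Lipschitz and has mean at most $2\sqrt d\,N^{1/(4d-2)}$. Applying Pisier's inequality to $G$, with exponent $(2d-1)k$, yields

$$\|(G/\sqrt d)^{2d-1}\|_k\le C^d\big(\sqrt N+k^{d-1/2}\big).$$

Applying it to $\Phi$, and using $\|(1+Q_\ell)^d\|_k\le(2+B)^d$, we obtain

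$$\|Q_{\ell+1}-F(Q_\ell)\|_k\le C^d\big(\sqrt{k/N}+k^d/N\big).$$

Together with (A.2), this proves (5.1). ∎

## B Hermite coefficients

Let $c_j=\langle\psi(\sqrt sZ)\,\mathrm{He}_j(Z)\rangle/\sqrt{j!}$, so that $E(x,s)^2=\sum_{j>x}c_j^2$. The relation between the decay of $c_j$ and the strip of analyticity is due to Hille [18]. We need a two-sided estimate, which we derive directly.

For tanh, the even coefficients vanish. Insert the representation

$$\tanh h=\int_0^\infty\frac{\sin\omega h}{\sinh(\pi\omega/2)}\,d\omega$$

and use $\langle e^{iyZ}\mathrm{He}_j(Z)\rangle=(iy)^je^{-y^2/2}$. For odd $j$ this gives

$$|c_j|=\frac1{\sqrt s}\int_0^\infty\frac{g_j(y)}{\sinh\tau y}\,dy,\qquad g_j(y)=\frac{y^je^{-y^2/2}}{\sqrt{j!}},\qquad\tau=\frac{\pi}{2\sqrt s}.$$

The function $g_j$ is maximal at $y=\sqrt j$, where it is of order $j^{-1/4}$ by Stirling's formula.

Since $(\log g_j)''\ge-2$ for $y\ge\sqrt j$, the interval $[\sqrt j,\sqrt j+1]$ contributes at least $cj^{-1/4}e^{-\tau\sqrt j}$. Since $(\log g_j)''\le-1$ everywhere, $g_j(y)\le Cj^{-1/4}e^{-(y-\sqrt j)^2/2}$, which gives a matching upper bound for the region $y\ge1$. The region $y\le1$ contributes only $O(1/\sqrt{j!})$. Hence $|c_j|\asymp j^{-1/4}e^{-\tau\sqrt j}$ for odd $j$, and summing gives

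$$E(x,s)\asymp\exp\Big(-\frac\pi2\sqrt{x/s}\Big).$$

For $h+a\tanh h$, the coefficients with $j\ge2$ are simply multiplied by $a$.

For ReLU, two integrations by parts show that the odd coefficients with $j\ge3$ vanish, while $c_j^2=s\,((j-3)!!)^2/(2\pi j!)\asymp j^{-5/2}$ for even $j\ge2$. Hence $E(x,s)\asymp x^{-3/4}$.

## References

[1] R. Jefferson and S. Ramakrishnan, *Deep neural networks as lattice gauge theories*, arXiv:2608.19331.

[2] K. T. Grosvenor and R. Jefferson, *The edge of chaos: quantum field theory and deep neural networks*, arXiv:2109.13247.

[3] D. A. Roberts, S. Yaida and B. Hanin, *The Principles of Deep Learning Theory*, Cambridge University Press, 2022.

[4] E. Dyer and G. Gur-Ari, *Asymptotics of wide networks from Feynman diagrams*, arXiv:1909.11304.

[5] K. Aitken and G. Gur-Ari, *On the asymptotics of wide networks with polynomial activations*, arXiv:2006.06687.

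[6] B. Hanin, *Random fully connected neural networks as perturbatively solvable hierarchies*, arXiv:2204.01058.

[7] L. Celli, *Optimal non-asymptotic Edgeworth expansions for multivariate neural network outputs*, arXiv:2605.24072.

[8] M. Nica and J. Ortmann, *Para-Gaussian approximations of random deep neural networks*, arXiv:2610.37388.

[9] M. Vladimirova, J. Verbeek, P. Mesejo and J. Arbel, *Understanding priors in Bayesian neural networks at the unit level*, ICML 2019.

[10] J. A. Zavatone-Veth and C. Pehlevan, *Exact marginal prior distributions of finite Bayesian neural networks*, NeurIPS 2021.

[11] C. Berg, *The cube of a normal distribution is indeterminate*, Ann. Probab. 16 (1988) 910.

[12] P. Koosis, *The Logarithmic Integral I*, Cambridge University Press, 1988.

[13] G. Pólya, *On an integral function of an integral function*, J. London Math. Soc. 1 (1926) 12.

[14] A. Edrei, *Sums of deficiencies of meromorphic functions*, J. Analyse Math. 14 (1965) 79.

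[15] M. V. Berry and S. Popescu, *Evolution of quantum superoscillations and optical superresolution without evanescent waves*, J. Phys. A 39 (2006) 6965.

[16] G. Pisier, *Probabilistic methods in the geometry of Banach spaces*, in Lecture Notes in Mathematics 1206, Springer, 1986.

[17] R. Adamczak and P. Wolff, *Concentration inequalities for non-Lipschitz functions with bounded derivatives of higher order*, Probab. Theory Related Fields 162 (2015) 531.

[18] E. Hille, *Contributions to the theory of Hermitian series II: the representation problem*, Trans. Amer. Math. Soc. 47 (1940) 80.
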